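\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\cN{\mathcal{N}}
\def\cA{\mathcal{A}}
\def\cS{\mathcal{S}}
\def\dd{\,\mathrm{d}}
\def\eps{\varepsilon}
\def\cid{\stackrel{\mathcal{L}}{\longrightarrow}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\newcommand{\pf}[1]{\medskip\noindent\textit{Proof of #1}: }

\begin{document}

\title{\Large\textbf{Linear Modulation of Stationary Data with\\
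Universal Deterministic Modulators}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the modulated sums $Y_n=n^{-1/2}\sum_{j\le n}\xi_jX_j$ of a stationary
ergodic sequence with mean zero and variance $\sigma^2$. In the limit theorems of
random modulation, the law of the data is fixed first and the modulator $\xi$ is
drawn afterwards. It is shown that this order can be reversed. There exists one
real sequence $\xi$ such that $Y_n$ converges weakly to $\cN(0,\sigma^2)$ for
\emph{every} such process whose periodogram is uniformly integrable. This class
contains all strongly mixing sequences, with no condition on the rate, all ergodic
four-wise independent sequences, and some processes of zero entropy. For the
processes whose periodograms are bounded in some $L^p$, $p>1$, almost every
realization of any standardized i.i.d.\ sequence, such as a sequence of random
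signs, has the same property. This is a Wiener--Wintner theorem at the scale of the
central limit theorem, and its proof combines concentration of measure with
universal coding. The boundedness assumption is sharp: if the second moment of the
periodogram may tend to infinity, however slowly, then no triangular array of
weights is universal. Nor can the assumption be replaced by one on the covariances,
since almost every Gaussian modulator fails for some ergodic white noise.

\smallskip\noindent
\emph{Running head}: Universal Deterministic Modulators.
\end{abstract}

\tableofcontents

\section{Introduction and motivation}\label{sec:intro}

Modulation by a random sequence is a standard device in communications and signal
processing \citep{Papoulis}, and it occurs in statistics whenever treatments are
assigned at random along a time series. In many applications the sequence is
generated only once. It is then stored, published, or built into the equipment, and
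it is used on all data that arrive later.

Let $X=(X_j)_{j\in\Z}$ be a stationary ergodic sequence with mean $0$ and variance
$\sigma^2$. For a real sequence $\xi=(\xi_1,\xi_2,\ldots)$, called the
\emph{modulator}, set
\begin{equation}\label{eq:Yn}
Y_n(\xi)=n^{-1/2}\sum_{j=1}^n\xi_jX_j .
\end{equation}
If the spectral measure of $X$ has no atoms then $n^{-1/2}(X_1,\ldots,X_n)$
satisfies the thin-shell and zero-overlap conditions. Hence, for a standard Gaussian
sequence $\Xi$, the conditional law of $Y_n(\Xi)$ given $\Xi$ converges in
probability to $\cN(0,\sigma^2)$. This phenomenon goes back to \citet{Sudakov} and
\citet{DF}, with a trigonometric precursor in \citet{SZ}. It was developed by
\citet{vW}, \citet{Bobkov}, \citet{DZ}, and \citet{Bagyan}. Our starting point is
the article of \citet{BR}, who treated spherically symmetric modulators and asked
for a theory of non-spherical modulators, and of discrete ones in particular.

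These theorems require no mixing. However, the set of modulators that they discard
depends on the law of $X$, and there are uncountably many laws. They therefore do
not show that any one modulator can be used for all data. We ask whether such a
modulator exists. For laws of large numbers, the corresponding interchange of
quantifiers is the content of the theorem of \citet{WW} and of the return times
theorem \citep{Bourgain}.

The central limit theorems known for fixed weights rest on martingale approximation
or on mixing conditions \citep{Hannan,PU}. For constant weights, the theorem can
fail under strong mixing \citep{Herrndorf} and under $N$-wise independence, for any
$N$ \citep{BP}. The work closest to ours is that of \citet{PW}, who proved
asymptotic normality for trigonometric weights and all regular processes, outside a
null set of frequencies that depends on the process. Recently \citet{Bjorklund}
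studied such Fourier limit theorems for random measures of completely positive
entropy, and showed that they can fail at zero entropy. We know of no earlier result
in which one modulator serves for a class of processes defined only by ergodicity
and a moment condition.

In Section \ref{sec:iid} we prove that almost every realization of a standardized
i.i.d.\ sequence yields the central limit theorem simultaneously for all ergodic
processes whose periodograms are bounded in some $L^p$, $p>1$. The proof has two
steps. After averaging over shifts of the data, a typical record of length $2n$
rules out only an exponentially small set of modulators. Universal coding
\citep{Davisson,Ryabko} then shows that, on the exponential scale, one measure
accounts for all stationary laws. The second step resembles the random coding
arguments that produce one code for a family of channels \citep{FL}.

Section \ref{sec:examples} contains examples. In Section \ref{sec:flat} we prove our
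main result, Theorem \ref{thm:flat}: one modulator serves for all ergodic processes
whose periodograms are uniformly integrable. Gaussian i.i.d.\ modulators almost
surely lack this property, so a different construction is needed. In Section
\ref{sec:sharp} we prove two theorems that limit any weakening of the assumptions,
and Section \ref{sec:end} lists open problems.

\section{Simultaneous weak convergence properties of
\texorpdfstring{$Y_n(\xi)$}{Yn}}\label{sec:iid}

A \emph{process} means a real, strictly stationary sequence $X$ with mean $0$,
autocovariances $\gamma(h)=\E X_0X_h$, and variance $\sigma^2=\gamma(0)<\infty$. The
symbols $\P,\E$ refer to the data. The symbols $\P_\Xi,\E_\Xi$ refer to a random
modulator $\Xi$, independent of the data, whose realizations are written $\xi$. We
call $\xi$ \emph{universal} for a class of processes if
$Y_n(\xi)\cid\cN(0,\sigma^2)$ for every member of the class.

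Let $\T=\R/\Z$ and $e(\theta)=\exp(2\pi\mathrm{i}\theta)$, and write
$\widehat x(\theta)=\sum_jx_je(j\theta)$ for $x\in\ell^2(\Z)$. Unmarked integrals
are over $\T$ with respect to Lebesgue measure. The letters $C,c$ denote positive
constants that do not depend on $n$.

\subsection{Regularity conditions and results for independent modulators}

The periodograms of the data and of the modulator are
\[
I_n(\theta)=\frac1n\Big|\sum_{j=1}^nX_je(j\theta)\Big|^2,\qquad
J_n(\theta)=\frac1n\Big|\sum_{j=1}^n\xi_je(j\theta)\Big|^2 .
\]
Every process satisfies $\E\int I_n=\sigma^2$. We consider the following conditions.
\begin{enumerate}[label=(A.\arabic*)]
\item\label{A1} $X$ is ergodic.
\item\label{A2} $\{I_n\}$ is uniformly integrable for $\P\otimes\mathrm d\theta$;
that is, $\sup_n\E\int I_n1_{\{I_n>B\}}\to0$ as $B\to\infty$.
\item\label{A3} For some $p>1$, $\sup_n\E\int I_n^p<\infty$.
\end{enumerate}
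Clearly \ref{A3} implies \ref{A2}. The measures $\E I_n(\theta)\dd\theta$ converge
weakly to the spectral measure of $X$. So \ref{A2} implies that $X$ has a spectral
density, and hence that $\gamma(h)\to0$.

\begin{theorem}\label{thm:iid}
Let $\Xi_1,\Xi_2,\ldots$ be i.i.d.\ with mean $0$ and variance $1$. Then almost
every realization $\xi$ is universal for the class of all processes that satisfy
\ref{A1} and \ref{A3}.
\end{theorem}

\begin{remark}\label{rem:iid}
(i) The theorem covers random signs. Thus there is a fixed assignment
$\xi_j=\pm1$ such that, in the model $U_j=\beta\xi_j+X_j$, the least squares
estimator satisfies $\sqrt n(\widehat\beta-\beta)\cid\cN(0,\sigma^2)$ for every
noise in the class. This remains true if the law of the noise is chosen with
knowledge of $\xi$.

(ii) Condition \ref{A3} is preserved by linear combinations of jointly stationary
processes. By the Cram\'er--Wold device, the same $\xi$ gives the limit
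$\cN_k(0,\mathrm{Cov}(X_0))$ for every ergodic $\R^k$-valued process whose
coordinates satisfy \ref{A3}.

(iii) A spherically symmetric infinite sequence has the form $\Xi=VZ$, with $Z$
standard Gaussian and $V\ge0$ independent of $Z$. For such modulators, including the
stable ones considered by \citet{BR}, the theorem gives the conditional limit
$\cN(0,V^2\sigma^2)$ almost surely, for the whole class at once.

(iv) Stationarity cannot be dropped. If the law of the data vector may vary freely
with $n$, it can be uniform on the unit sphere of the hyperplane orthogonal to
$(\xi_1,\ldots,\xi_n)$.
\end{remark}

We derive Theorem \ref{thm:iid} from a general comparison of conditional and
unconditional laws. It applies to random modulators with the following properties.
\begin{enumerate}[label=(M.\arabic*)]
\item\label{M1} $\E_\Xi\Xi_j=0$ and $\E_\Xi\Xi_j\Xi_k=\delta_{j,k}$.
\item\label{M2} For all $L,\eps>0$ there are $C,c>0$ and Borel sets
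$\Omega_n\subset\R^\N$ such that, almost surely, $\Xi\in\Omega_n$ for all large $n$,
and
\[
\P_\Xi\big(\Xi\in\Omega_n,\ |F(\Xi)-\E_\Xi F(\Xi)|>\eps\big)\le C\exp(-cn)
\]
for every $C^2$ function $F$ of the first $n$ coordinates with
$\|\nabla F\|\le Ln^{-1/2}$ and $\|\nabla^2F\|_{\mathrm{op}}\le Ln^{-1}$.
\end{enumerate}

\begin{theorem}\label{thm:exchange}
Suppose that $\Xi$ satisfies \ref{M1} and \ref{M2}. Then almost every realization
$\xi$ has the following property. Let $1\le p<\infty$, let $p'$ be the conjugate
exponent, and suppose that $\sup_n\|J_n\|_{L^{p'}(\T)}<\infty$. Then for every
process such that $\{I_n^p\}$ is uniformly integrable, and every continuous function
$\varphi$ on $\R$ that vanishes at infinity,
\begin{equation}\label{eq:exchange}
\E\varphi(Y_n(\xi))-\E_\Xi\E\varphi(Y_n(\Xi))\to0 .
\end{equation}
\end{theorem}

The quantifiers are interchanged in the next lemma.

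\begin{lemma}\label{lem:code}
Let $\cA$ be a finite set, and let $E_n\subset\R^\N\times\cA^{2n}$ be Borel sets
such that $\P_\Xi((\Xi,w)\in E_n)\le C\exp(-cn)$ for all $n$ and all
$w\in\cA^{2n}$. Then, for almost every $\xi$, every stationary $\cA$-valued sequence
$W$ satisfies $\P\big((\xi,(W_1,\ldots,W_{2n}))\in E_n\big)\to0$.
\end{lemma}

\subsection{Proofs}

\pf{Lemma \ref{lem:code}}
We first recall the construction of a universal measure. Enumerate the pairs
$(m_i,q_i)$, $i\ge1$, in which $m_i\in\N$ and $q_i$ is a probability vector on
$\cA^{m_i}$ with positive rational entries. Let $Q^{(i)}$ be the law of a
concatenation of independent blocks with distribution $q_i$. Put
$Q=\sum_i2^{-i}Q^{(i)}$, and let $Q_n$ be its marginal on the first $2n$ letters.

Let $W$ be stationary, and let $P_n$ be the law of $(W_1,\ldots,W_{2n})$. Denote by
$H_m$ the Shannon entropy of $(W_1,\ldots,W_m)$, and let $h=\inf_mH_m/m$. Given
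$\eps>0$, there is $i$ with $-\E\log q_i(W_1,\ldots,W_{m_i})\le m_i(h+\eps)$. Cover
the first $2n$ letters by complete blocks. By stationarity, the relative entropy
satisfies
\[
D(P_n\|Q_n)=-\E\log Q_n(W_1,\ldots,W_{2n})-H_{2n}
\le i\log2+(2n+m_i)(h+\eps)-2nh .
\]
Hence $D(P_n\|Q_n)=o(n)$ for every $W$.

Let $E_n^\xi=\{w:(\xi,w)\in E_n\}$. By Fubini's theorem,
$\sum_n\exp(cn/2)\,Q_n(E_n^\Xi)$ has finite expectation. So for almost every $\xi$
we have $Q_n(E_n^\xi)\le\exp(-cn/2)$ for all large $n$, and the exceptional set does
not involve $W$. The log-sum inequality gives
$D(P\|Q)\ge P(E)\log(1/Q(E))-\log2$ for any event $E$. Therefore, for such $\xi$ and
large $n$,
\[
P_n(E_n^\xi)\le\frac{2\,(D(P_n\|Q_n)+\log2)}{cn},
\]
which tends to $0$. \qed

\pf{Theorem \ref{thm:exchange}}
It suffices to consider $\varphi$ in a countable, uniformly dense family of smooth
functions with compact support. For real $x\in\ell^2(\Z)$, define
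\[
F_n(\xi,x)=\frac1n\sum_{u=0}^{n-1}
\varphi\Big(n^{-1/2}\sum_{j=1}^n\xi_jx_{j+u}\Big).
\]
Finite vectors are regarded as elements of $\ell^2(\Z)$ by padding with zeros. For
$v\in\R^n$, Parseval's identity gives
\begin{equation}\label{eq:parseval}
\sum_{u\in\Z}\Big(\sum_{j=1}^nv_jx_{j+u}\Big)^2
=\int|\widehat v|^2|\widehat x|^2 .
\end{equation}
From \eqref{eq:parseval} and the Cauchy--Schwarz inequality we obtain
\begin{equation}\label{eq:lipx}
|F_n(\xi,x)-F_n(\xi,y)|^2
\le\frac{\|\varphi'\|_\infty^2}{n}\int J_n|\widehat x-\widehat y|^2,
\end{equation}
and also
\begin{equation}\label{eq:lipxi}
\|\nabla_\xi F_n(\xi,x)\|\le\frac{\|\varphi'\|_\infty\|\widehat x\|_\infty}{n},
\qquad
\|\nabla^2_\xi F_n(\xi,x)\|_{\mathrm{op}}
\le\frac{\|\varphi''\|_\infty\|\widehat x\|_\infty^2}{n^2}.
\end{equation}

For $B\in\N$, let $\Pi$ be the nearest-point projection of $\C$ onto the disc
$\{|z|\le\sqrt{2nB}\}$, and define $Tx\in\ell^2(\Z)$ by
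$\widehat{Tx}=\Pi\circ\widehat x$. The map $\Pi$ is $1$-Lipschitz and commutes with
conjugation, so $Tx$ is real. By \eqref{eq:lipxi}, the functions $F_n(\cdot,Tx)$
satisfy the derivative bounds in \ref{M2}, with $L$ depending only on $\varphi$ and
$B$. For a finite set $\cA$ of rational numbers and a rational $\eps>0$, apply Lemma
\ref{lem:code} to
\[
E_n=\big\{(\xi,w):\xi\in\Omega_n,\
|F_n(\xi,Tw)-\E_\Xi F_n(\Xi,Tw)|>\eps\big\}.
\]
There are countably many choices of $(\varphi,B,\cA,\eps)$, and
$|F_n|\le\|\varphi\|_\infty$. Hence, outside one null set of modulators,
\begin{equation}\label{eq:finite}
\E\big|F_n(\xi,Tw)-\E_\Xi F_n(\Xi,Tw)\big|\to0,\qquad w=(W_1,\ldots,W_{2n}),
\end{equation}
for all $\varphi$, all $B$, and all stationary $W$ with finitely many rational
values.

Fix such a $\xi$, and let $p$ and $X$ be as in the statement. With
$x=(X_1,\ldots,X_{2n})$, stationarity gives $\E\varphi(Y_n(\xi))=\E F_n(\xi,x)$, and
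likewise for $\Xi$. Given $\delta>0$, choose a function $g$ with finitely many
rational values such that $W_j=g(X_j)$ satisfies $\E(X_0-W_0)^2\le\delta$. Put
$D_n=|\widehat x-\widehat{Tw}|^2/(2n)$. On inserting $\Pi\circ\widehat x$ between
the two terms, we find that
\[
D_n\le2I_{2n}1_{\{I_{2n}>B\}}
+2\min\big\{4B,\ |\widehat x-\widehat w|^2/(2n)\big\}.
\]
Since $\E\int|\widehat x-\widehat w|^2/(2n)\le\delta$, the norms in
$L^p(\P\otimes\mathrm d\theta)$ satisfy
\begin{equation}\label{eq:Dn}
\|D_n\|_p\le2\|I_{2n}1_{\{I_{2n}>B\}}\|_p+2\big((4B)^{p-1}\delta\big)^{1/p}.
\end{equation}
By \eqref{eq:lipx} and H\"older's inequality,
\[
\E|F_n(\xi,x)-F_n(\xi,Tw)|^2\le2\|\varphi'\|_\infty^2\|J_n\|_{p'}\|D_n\|_p .
\]
By \ref{M1}, $\E_\Xi J_n(\theta)=1$ for all $\theta$, so \eqref{eq:lipx} also gives
\[
\E_\Xi\E|F_n(\Xi,x)-F_n(\Xi,Tw)|^2\le2\|\varphi'\|_\infty^2\|D_n\|_p .
\]
By \eqref{eq:Dn}, both bounds can be made arbitrarily small, uniformly in $n$, by
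taking first $B$ large and then $\delta$ small. Together with \eqref{eq:finite},
this proves \eqref{eq:exchange}. \qed

\pf{Theorem \ref{thm:iid}}
We use the following inequality of \citet{Talagrand}; see also
\citet[Chapter 4]{Ledoux}. If $U$ has independent coordinates in $[-K,K]$, and $G$
is convex and $\ell$-Lipschitz on $[-K,K]^n$, then, with absolute constants,
\begin{equation}\label{eq:tal}
\Pr\big(|G(U)-\mathrm{E}\,G(U)|>t\big)\le C\exp\big(-ct^2/(K\ell)^2\big).
\end{equation}

We first verify \ref{M2}. Let $\eta=\eps/(3L)$ and
$U_j=\Xi_j1_{\{|\Xi_j|\le K\}}$, where $K$ is so large that
$\E_\Xi(\Xi_1-U_1)^2<\eta^2$. Let $\Omega_n$ be the event
$\sum_{j\le n}(\Xi_j-U_j)^2\le n\eta^2$. By the strong law of large numbers, it
occurs for all large $n$. On this event $|F(\Xi)-F(U)|\le\eps/3$, and the means of
$F(\Xi)$ and $F(U)$ also differ by at most $\eps/3$. Further, $F(u)$ is the
difference of the convex functions $F(u)+L\|u\|^2/(2n)$ and $L\|u\|^2/(2n)$. Both
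are $L(1+K)n^{-1/2}$-Lipschitz on $[-K,K]^n$, so \ref{M2} follows from
\eqref{eq:tal}.

Next let $S_n(\theta)=\sum_{j\le n}\Xi_je(j\theta)$. We claim that, for each
$r\in(2,\infty)$,
\begin{equation}\label{eq:Lr}
\sup_nn^{-1/2}\|S_n\|_{L^r(\T)}<\infty\quad\text{almost surely}.
\end{equation}
Let $\widetilde S_n$ be formed from an independent copy $\widetilde\Xi$. The
coefficients of $S_n-\widetilde S_n$ can be written as $\epsilon_ja_j$, where
$a_j=|\Xi_j-\widetilde\Xi_j|$ and the $\epsilon_j$ are independent random signs,
independent of $(a_j)$. Define $s>2$ by $1/s=1/2-1/r$. Almost surely,
\[
\sum_{j\le n}a_j^2=O(n)\quad\text{and}\quad\sum_ja_j^sj^{-s/2}<\infty .
\]
The second assertion holds because $a_j^2\le j$ for all large $j$, while
$\sum_ja_1^sj^{-s/2}1_{\{a_1^2\le j\}}\le Ca_1^2$ is integrable.

Fix such a sequence $(a_j)$. As a function of the signs, $\|S_n-\widetilde S_n\|_r$
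is convex. By the Hausdorff--Young and H\"older inequalities, its Lipschitz constant
is at most $\ell_n=(\sum_{j\le n}a_j^s)^{1/s}$. By Khintchine's inequality, its mean
is at most $C_1\sqrt n$, with $C_1$ depending on $r$ and $(a_j)$. L\'evy's maximal
inequality and \eqref{eq:tal} now give
\[
\Pr\Big(\max_{m\le n}\|S_m-\widetilde S_m\|_r>(C_1+1)\sqrt n\Big)
\le C\exp(-cn/\ell_n^2)\le C\ell_n^sn^{-s/2}.
\]
This bound is summable over $n=2^k$, so
$\sup_nn^{-1/2}\|S_n-\widetilde S_n\|_r<\infty$ almost surely. Thus, for almost
every $\xi$, there is $t$ such that this supremum is at most $t$ with
$\widetilde\Xi$-probability greater than $1/2$. By symmetrization and the
inequalities of Khintchine and Markov, for each $n$ we also have
$\|\widetilde S_n\|_r\le C\sqrt n$ with probability at least $1/2$. The two events
intersect, so $\|S_n\|_r\le(t+C)\sqrt n$. This proves \eqref{eq:Lr}.

Now fix $\xi$ for which Theorem \ref{thm:exchange} holds and \eqref{eq:Lr} holds for
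all integers $r>2$. If $X$ satisfies \ref{A3} then $\{I_n^p\}$ is uniformly
integrable for some $p>1$, and $\|J_n\|_{p'}=n^{-1}\|S_n\|_{2p'}^2$ is bounded.
Hence \eqref{eq:exchange} holds. Under \ref{A1}, almost surely
$n^{-1}\sum_{j\le n}X_j^2\to\sigma^2$, and consequently
$\max_{j\le n}X_j^2=o(n)$. Lindeberg's theorem, applied conditionally on $X$, shows
that the unconditional law of $Y_n(\Xi)$ tends to $\cN(0,\sigma^2)$. By
\eqref{eq:exchange}, so does the law of $Y_n(\xi)$. \qed

\section{Examples of processes satisfying (A.2) and (A.3)}\label{sec:examples}

Let $\tau$ be an invertible measure-preserving transformation. For each $n$, the map
$f\mapsto n^{-1/2}\sum_{j\le n}(f\circ\tau^j)e(j\theta)$ is a linear isometry from
$L^2(\P)$ into $L^2(\P\otimes\mathrm d\theta)$. It follows that \emph{the functions
$f$ for which $X_j=f\circ\tau^j$ satisfies \ref{A2} form a closed linear subspace of
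$L^2(\P)$}. We use this fact in the first two examples.

\begin{example}\label{ex:regular}
By Burkholder's inequality, bounded stationary martingale differences satisfy
\ref{A3} with $p=2$. Now let $(\mathcal F_k)_{k\in\Z}$ be a stationary filtration
such that $X_0$ is $\mathcal F_\infty$-measurable and
$\E(X_0|\mathcal F_{-\infty})=0$. Then
\[
X_0=\sum_{k\in\Z}\big[\E(X_0|\mathcal F_k)-\E(X_0|\mathcal F_{k-1})\big]
\quad\text{in }L^2 .
\]
By truncating $X_0$ we see that each term is an $L^2$-limit of bounded martingale
differences. So $X$ satisfies \ref{A2}.

This covers all regular processes, hence all strongly mixing ones, and all centered
square-integrable observables of Kolmogorov automorphisms. It also covers every
Gaussian process with a spectral density, since such a process is a two-sided moving
average of independent variables.
\end{example}

\begin{example}\label{ex:four}
Suppose that $\E X_0^4<\infty$, and let $c_4(h,k)$ be the joint cumulant of $X_0$,
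$X_h$, $X_k$, and $X_{h+k}$. The expectation of the product of these four variables
is $\gamma(h)^2+\gamma(k)^2+\gamma(h+k)\gamma(h-k)+c_4(h,k)$. Expanding $\int I_n^2$
and applying the Cauchy--Schwarz inequality, we obtain
\[
\E\int I_n^2\le8\sum_{h\in\Z}\gamma(h)^2+\frac1n\sum_{|h|,|k|<n}|c_4(h,k)| .
\]
So \ref{A3} holds whenever the right-hand side is bounded, and nothing is required
of the higher cumulants. In particular, four-wise independent processes satisfy
\ref{A3} if $\E X_0^4<\infty$. By truncation, they satisfy \ref{A2} without that
assumption. For $N\ge4$, this includes the bounded, ergodic, $N$-wise independent
counterexamples to the central limit theorem of \citet{BP}.
\end{example}

\begin{example}\label{ex:skew}
Let $X_j=\sqrt2\cos2\pi(U+jV+j^2a)$, where $U$ and $V$ are independent and uniform
on $\T$, and $a$ is a badly approximable irrational number. This process is
generated by the skew shift $(u,v)\mapsto(u+v+a,v+2a)$, which is ergodic and has
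zero entropy. The points $2ha$, $|h|\le n$, are $(c/n)$-separated in $\T$, so
\[
\int\Big|\sum_{j\le n}e(j^2a+j\theta)\Big|^4\dd\theta
\le n^2+\sum_{h=1}^n\mathrm{dist}(2ha,\Z)^{-2}=O(n^2).
\]
Hence \ref{A3} holds with $p=2$. A system of zero entropy carries no non-zero
stationary martingale differences, so martingale approximation is unavailable here.
\end{example}

\section{A universal modulator under uniform integrability}\label{sec:flat}

\subsection{Preliminary remarks on flat modulators}

Suppose that $\xi$ is universal for the processes that satisfy \ref{A1} and
\ref{A2}. For a Gaussian process with spectral density $f$, we have
$Y_n(\xi)\sim\cN(0,\int J_nf)$. So $\int J_nf$ is bounded for each $f$, and the
uniform boundedness principle shows that $\xi$ must be \emph{flat}:
\begin{equation}\label{eq:flat}
\sup_n\|J_n\|_\infty<\infty .
\end{equation}
A standard Gaussian sequence almost surely violates \eqref{eq:flat}, because the
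values $J_n(l/n)$, $0<l<n/2$, are independent standard exponential variables. We
shall construct a random modulator that is flat and still satisfies \ref{M2}. Its
Fourier coefficients are taken from the following lemma.

\begin{lemma}\label{lem:z}
There is an absolute constant $C$ such that, for each $M=2^k$, some random vector
$z=(z_0,\ldots,z_{M-1})\in\C^M$ has the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item The variables $z_l$ and $z_lz_m$ have mean $0$, and $z_l\overline{z_m}$ has
mean $\delta_{l,m}$.
\item $z$ is the image of a standard normal vector under a $C$-Lipschitz map.
\item Almost surely, $|\sum_{l\in\Delta}z_le(lt)|\le C|\Delta|^{3/4}$ for all
$t\in\R$ and all intervals $\Delta\subset\{0,\ldots,M-1\}$.
\end{enumerate}
\end{lemma}

Let $b_k=(4^k-1)/3$, and split $\N$ into the blocks $\{b_k+1,\ldots,b_{k+1}\}$,
$k\ge0$. The $k$th block has length $N=4^k$. For this block, form
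$(z_0,\ldots,z_{N-1})$ by concatenating $2^k$ independent copies of the vector in
Lemma \ref{lem:z} with $M=2^k$. We call the index set of each copy a \emph{band}.
Define
\begin{equation}\label{eq:Xi}
\Xi_{b_k+j}=\sqrt{2/N}\,\re\sum_{l=0}^{N-1}z_le(jl/N),\qquad j=1,\ldots,N,
\end{equation}
with different blocks independent.

\subsection{The central limit theorem}

\begin{theorem}\label{thm:flat}
There is a real sequence $\xi$ such that
\[
n^{-1/2}\sum_{j=1}^n\xi_jX_j\cid\cN(0,\sigma^2)
\]
for every process that satisfies \ref{A1} and \ref{A2}. Almost every realization of
\eqref{eq:Xi} has this property.
\end{theorem}

Examples \ref{ex:regular} and \ref{ex:four} yield the following consequence.

\begin{corollary}\label{cor:flat}
One sequence $\xi$ is universal simultaneously for all strongly mixing processes,
all ergodic regular processes, all centered square-integrable observables of all
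Kolmogorov automorphisms, and all ergodic four-wise independent processes. No mixing
rate, and no moment beyond the second, is required.
\end{corollary}

\subsection{Proofs}

\pf{Lemma \ref{lem:z}}
Extend vectors in $\C^M$ periodically to $\Z$. Let $\mathcal K$ be the closed convex
set of $z\in\C^M$ such that $|\sum_{l\in\Delta}z_le(lt)|\le15|\Delta|^{3/4}$ for all
$t\in\R$ and all intervals $\Delta\subset\Z$ with $|\Delta|\le M$. Let $\Gamma$ be
the standard complex Gaussian measure on $\C^M$, with density
$\pi^{-M}\exp(-\|z\|^2)$. We bound $\Gamma(\mathcal K)$ from below by the method of
\citet{G89}.

For each dyadic interval $\Delta\subset[0,M)$ of length $m=2^i$, and each
$t\in(8m)^{-1}\Z\cap[0,1)$, require that the real and imaginary parts of
$\sum_{l\in\Delta}z_le(lt)$ lie in $[-m^{3/4},m^{3/4}]$. By Bernstein's inequality
for the derivative of a trigonometric polynomial, the modulus of this sum is then at
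most $2\sqrt2\,m^{3/4}$ for all $t$. Every interval is a disjoint union of dyadic
intervals, at most two of each length. Since $4\sqrt2/(1-2^{-3/4})<15$, these
requirements imply that $z\in\mathcal K$.

For each $m$, the requirements define $16M$ symmetric slabs, each of measure at
least $1-\exp(-\sqrt m)$. By the inequality of \citet{Sidak}, the Gaussian measure
of an intersection of symmetric slabs is at least the product of their measures.
Therefore
\[
\Gamma(\mathcal K)\ge\prod_{i\ge0}\big(1-\exp(-2^{i/2})\big)^{16M}=\exp(-aM),
\]
where $a<\infty$ is an absolute constant.

Let $\zeta$ have the law $\Gamma$ conditioned on $\mathcal K$. This law is invariant
under cyclic shifts, under multiplication by unimodular scalars, and under
$z_l\mapsto e(l/M)z_l$. Hence $\zeta_l$ and $\zeta_l\zeta_m$ have mean $0$, and
$\zeta_l\overline{\zeta_m}$ has mean $s^2\delta_{l,m}$ for some $s>0$. With
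$\eta=\frac12\exp(-a-1)$,
\[
\Pr(\|\zeta\|^2\le\eta M)\le\exp(aM)\,(\eta M)^M/M!\le2^{-M},
\]
so $s^2\ge\eta/2$. By the contraction theorem of \citet{Caffarelli}, a Gaussian
measure conditioned on a convex set is the image of that Gaussian measure under a
$1$-Lipschitz map. Thus $z=\zeta/s$ has all three properties. \qed

\pf{Theorem \ref{thm:flat}}
Property \ref{M1} follows from Lemma \ref{lem:z}(i). By part (ii) and the unitarity
of the discrete Fourier transform, $(\Xi_1,\ldots,\Xi_n)$ is a $C$-Lipschitz image
of a standard normal vector. So \ref{M2}, with $\Omega_n=\R^\N$, follows from the
Gaussian concentration inequality.

We next prove \eqref{eq:flat}. Fix a block of length $N=M^2$, and extend its
coefficients $z_l$ with period $N$. An interval $\Delta$ with $|\Delta|\le N$
consists of at most $|\Delta|/M$ complete bands and at most two partial ones. Since
$M\ge|\Delta|^{1/2}$, Lemma \ref{lem:z}(iii) gives
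\begin{equation}\label{eq:saving}
\Big|\sum_{l\in\Delta}z_le(lt)\Big|
\le C\big(|\Delta|M^{-1/4}+2|\Delta|^{3/4}\big)\le3C|\Delta|^{7/8}.
\end{equation}
Let $1\le m\le N$ and $\theta_l=\theta+l/N$. Summing over the $N$ values of $l$ with
$-\frac12\le\theta_l<\frac12$, set
\[
R(\theta)=\sum_lz_l\sum_{j=1}^me(j\theta_l)
=\sum_lz_l\,\frac{e((m+\frac12)\theta_l)-e(\frac12\theta_l)}
{2\mathrm{i}\sin\pi\theta_l}.
\]
At most two terms have $|\theta_l|<1/N$, and they contribute $O(N)$. On each range
$2^i\le N\theta_l<2^{i+1}$, the factors $1/\sin\pi\theta_l$ are positive,
decreasing, and at most $N2^{-i}$. By Abel's inequality and \eqref{eq:saving}, that
range contributes $O(N2^{-i/8})$. Negative $\theta_l$ are treated in the same way,
so $|R(\theta)|\le CN$. Consequently
\[
\Big|\sum_{j=1}^m\Xi_{b_k+j}\,e(j\theta)\Big|
=\frac{|R(\theta)+\overline{R(-\theta)}|}{\sqrt{2N}}\le C\sqrt N .
\]
The blocks that meet $[1,n]$ have lengths $4^k\le3n$. Summing over them proves
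\eqref{eq:flat}.

Theorem \ref{thm:exchange} therefore applies with $p=1$. It remains to show that the
unconditional law of $Y_n(\Xi)$ tends to $\cN(0,\sigma^2)$. By the ergodic theorem,
we may condition on a path $x$ of $X$ such that
\begin{equation}\label{eq:generic}
\frac1n\sum_{j\le n}x_jx_{j+h}\to\gamma(h)\quad\text{for all }h .
\end{equation}
For the $k$th block, let $y_j=x_{b_k+j}1_{\{b_k+j\le n\}}$, $1\le j\le N$. A band
$\Delta$ of this block contributes
$\sqrt{2/(nN)}\re\sum_{l\in\Delta}z_l\widehat y(l/N)$ to $Y_n(\Xi)$. These
contributions are independent and centered, with variances
\[
v_\Delta=\frac1{nN}\sum_{l\in\Delta}|\widehat y(l/N)|^2 .
\]
By Lemma \ref{lem:z}(ii), their fourth moments are at most $Cv_\Delta^2$. The sum of
$v_\Delta$ over all bands of all blocks is $n^{-1}\sum_{j\le n}x_j^2$, which tends
to $\sigma^2$. So Lyapunov's theorem applies once we show that $\max v_\Delta\to0$.

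Fix $H\in\N$. The finitely many blocks with $2^k<2H$ contribute $O(1/n)$ to the
total variance. In any other block, let $l_0$ be a point of the band $\Delta$. Then
$|H^{-1}\sum_{h=1}^He(h(l-l_0)/N)|^2\ge1/3$ for all $l\in\Delta$. Insert this factor
in the formula for $v_\Delta$, extend the sum to all $l$, and expand the square.
This gives
\[
v_\Delta\le\frac3{nH}\sum_{|h|<H}\Big|\sum_{j=1}^Ny_jy_{j+h}\Big|,
\]
with indices taken modulo $N$. By \eqref{eq:generic} and its consequence
$\max_{j\le n}x_j^2=o(n)$, each inner sum has modulus at most $n|\gamma(h)|+o(n)$,
uniformly over the blocks. Hence
\[
\limsup_{n\to\infty}\max v_\Delta\le\frac3H\sum_{|h|<H}|\gamma(h)| .
\]
Under \ref{A2} we have $\gamma(h)\to0$, so the right-hand side tends to $0$ as
$H\to\infty$. \qed

\section{Sharpness of the regularity conditions}\label{sec:sharp}

\subsection{Non-existence results}

If $\E\int I_n^2$ is bounded then Theorems \ref{thm:iid} and \ref{thm:flat} both
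apply. No growth can be permitted, even if the weights are chosen anew for each $n$.

\begin{theorem}\label{thm:growth}
Let $\{a_{n,j}:1\le j\le n\}$ be any real array, and let $\omega_n\to\infty$. Then
there is an ergodic process with $\sigma^2>0$ and $\E\int I_n^2=O(\omega_n)$ such
that $\sum_{j\le n}a_{n,j}X_j$ does not converge weakly to $\cN(0,\sigma^2)$.
\end{theorem}

We may assume that $\omega_n$ is positive, non-decreasing, and $o(n)$. Let
$\mathcal M$ be the set of finite, positive, symmetric measures $\nu$ on $\T$ whose
Fourier coefficients satisfy $\sum_{|h|\le n}|\widehat\nu(h)|^2=O(\omega_n)$. By
Wiener's lemma, these measures have no atoms. The proof of the theorem uses the
following lemma.

\begin{lemma}\label{lem:riesz}
Let $\psi_n$ be real, even trigonometric polynomials such that
$\int\psi_n\dd\nu\to0$ for all $\nu\in\mathcal M$. Then $\int|\psi_n|\to0$.
\end{lemma}

One might instead hope to replace \ref{A3} by a condition on the spectral density.
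Call $X$ a \emph{white noise} if $\gamma(h)=\delta_{h,0}$. For a fixed ergodic white
noise and a bounded Lipschitz $\varphi$, the function
$\xi\mapsto\E\varphi(Y_n(\xi))$ is $O(n^{-1/2})$-Lipschitz. Gaussian concentration
and the Borel--Cantelli lemma then give the central limit theorem for almost every
Gaussian modulator. Nevertheless, the quantifiers cannot be interchanged.

\begin{theorem}\label{thm:white}
Let $\Xi$ be a standard Gaussian sequence. For almost every $\xi$ there is an
ergodic white noise such that a subsequence of $Y_n(\xi)$ converges weakly to the
non-normal law
\[
\Lambda=\tfrac12\cN(0,1-\kappa)+\tfrac12\cN(0,1+\kappa),
\qquad\kappa=8\pi^{-2}\log2 .
\]
\end{theorem}

\subsection{Proofs}

\pf{Lemma \ref{lem:riesz}}
The set $\mathcal M$ contains all even densities in $L^2(\T)$. So $\psi_n\to0$
weakly in $L^2$, and $\psi_n$ is bounded in $L^2$. Suppose that
$\int|\psi_n|\ge\delta>0$ along a subsequence. After passing to a further
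subsequence, $|\psi_n|\to g$ and $\sgn\psi_n\to s$ weakly in $L^2$. The symmetric
set $E=\{g\ge\delta/2\}$ has positive measure. The even functions
$\chi_n=\frac12(\sgn\psi_n-s)$ are weakly null and satisfy $|\chi_n|\le1$. For
bounded $f$,
\begin{equation}\label{eq:bias}
\int\psi_nf(1+\chi_n)=\int\psi_nf\,(1-\tfrac12s)+\tfrac12\int|\psi_n|f
\to\tfrac12\int gf .
\end{equation}

We construct a generalized Riesz product, with $f_0=1_E/|E|$ and
$f_k=f_{k-1}(1+\chi_{n_k})$. At the $k$th step, first choose an integer $H_k$ with
$\omega_{H_k}\ge4^k$ that exceeds all earlier $H_i$ and the degrees of all earlier
$\psi_{n_i}$. Then choose $n_k$, larger than all earlier $n_i$, such that
\[
\sum_{|h|\le H_k}|\widehat f_k(h)-\widehat f_{k-1}(h)|\le2^{-k-1}
\quad\text{and}\quad\int\psi_{n_k}f_k\ge\delta/10 .
\]
This is possible by \eqref{eq:bias}, because $f_{k-1}\ge0$ is supported on $E$ and
has integral at least $1/2$.

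The measures $f_k\dd\theta$ converge weakly to a positive symmetric measure $\nu$,
and
\[
\sum_{|h|\le H_{k+1}}|\widehat\nu(h)-\widehat f_k(h)|\le2^{-k}.
\]
For $H_k\le n\le H_{k+1}$, it follows that
$\sum_{|h|\le n}|\widehat\nu(h)|^2\le(\|f_k\|_2+1)^2=O(4^k)=O(\omega_n)$. So
$\nu\in\mathcal M$. It also follows that
$\int\psi_{n_k}\dd\nu\ge\delta/10-2^{-k}\|\psi_{n_k}\|_1$, which contradicts the
hypothesis. \qed

\pf{Theorem \ref{thm:growth}}
Let $\nu\in\mathcal M$ be a probability measure, and let $G$ be the stationary
Gaussian sequence with spectral measure $\nu$. It is ergodic because $\nu$ has no
atoms. For $v,l\in\{0,1\}$, define
\[
W_{2m}=G_m,\qquad W_{2m+1}=vG_{m+l},\qquad X_j=W_{j+U},
\]
where $U$ is uniform on $\{0,1\}$ and independent of $G$. The process $X$ is a
factor of a tower of height two over $G$. It is therefore stationary and ergodic,
and $\sigma^2=(1+v)/2$.

Given $U$, the sequence $X$ is Gaussian, so $\E(I_n^2|U)\le3[\E(I_n|U)]^2$. The
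$h$th Fourier coefficient of $\E(I_n|U)$ vanishes for $|h|\ge n$, and its modulus is
at most $\max_{|i-h/2|\le1}|\widehat\nu(i)|$. By Parseval's identity,
$\E\int I_n^2=O(\omega_n)$.

Suppose that the array yields the limit $\cN(0,\sigma^2)$ for all these processes.
Each weighted sum is an equal mixture of two centered normal laws. Their variances
are bounded, by tightness. Comparing second and fourth moments shows that both
variances tend to $\sigma^2$. Write
\[
A_n(\theta)=\sum_ma_{n,2m}e(m\theta),\qquad
B_n(\theta)=\sum_ma_{n,2m+1}e(m\theta).
\]
For $v=0$, the two variances are $\int|A_n|^2\dd\nu$ and $\int|B_n|^2\dd\nu$. For
$v=1$ and $U=0$, the variance is $\int|A_n+e(l\theta)B_n|^2\dd\nu$. By Lemma
\ref{lem:riesz},
\[
|A_n|^2\to\tfrac12,\qquad|B_n|^2\to\tfrac12,\qquad
|A_n+e(l\theta)B_n|^2\to1\quad(l=0,1)
\]
in $L^1(\T)$. Hence the real parts of $\overline{A_n}B_n$ and
$e(\theta)\overline{A_n}B_n$ tend to $0$ in measure, and therefore so does
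$\overline{A_n}B_n$. This contradicts $|A_nB_n|\to\frac12$ in measure. \qed

\pf{Theorem \ref{thm:white}}
We use Baire's theorem, in the spirit of \citet{Volny}.

\emph{Step 1: Reduction to a density statement.}
For two processes, put $\varrho=\sum_{m\ge1}2^{-m}\varrho_m$, where $\varrho_m$ is
the quadratic Wasserstein distance between the laws of their first $m$ coordinates.
Let $\mathcal W$ be the set of laws of white noises $X$ such that $X$ and $-X$ have
the same law. It is complete and separable under $\varrho$.

A law is ergodic if and only if, for a suitable countable family of bounded
continuous cylinder functions, the variances of the ergodic averages have infimum
$0$. So the ergodic laws form a $G_\delta$ set in $\mathcal W$. They are also dense,
as one sees by concatenating long independent blocks of a given process and applying
a uniform random shift.

Let $d$ be the bounded-Lipschitz metric, and let $\mathcal L$ denote the law under
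$\P$. We shall prove that, for every non-empty open $\mathcal U\subset\mathcal W$
and every $\eps>0$,
\begin{equation}\label{eq:dense}
\P_\Xi\big(d(\mathcal L(Y_n(\Xi)),\Lambda)<\eps
\text{ for some law in }\mathcal U\big)\to1 .
\end{equation}
The event in \eqref{eq:dense} then occurs infinitely often, almost surely. Let
$\mathcal U$ run through a countable base. It follows that, for almost every $\xi$,
each of the open sets
$\bigcup_{n\ge m}\{d(\mathcal L(Y_n(\xi)),\Lambda)<1/m\}$ is dense in $\mathcal W$.
By Baire's theorem their intersection contains an ergodic law, as required.

\emph{Step 2: A quasi-periodic approximation.}
Let $Z$ be ergodic with law in $\mathcal U$, and let $\eta>0$. For $q\in\N$, define
a random function on $\T^2=[0,1)^2$ by
\[
\Psi(x)=\sgn(\cos2\pi x_1)\,Z_{\lfloor qx_2\rfloor}
=\sum_{r\in\Z^2}c_re(r\cdot x).
\]
Here $c_r=0$ unless $r_1$ is odd. For $R\in\N$, let $\cS$ be the set of $r$ with
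$r_1$ odd and $|r_1|,|r_2|\le R$. Put $\cS^+=\{r\in\cS:r_1>0\}$ and
$\cS_1=\{r\in\cS:r_1=1\}$. For $0<\beta\le q^{-2}$, let $\lambda$ be the uniform law
on the rectangle $[0,1/q]\times[1/q,1/q+\beta]$. Take $\phi$ uniform on $\T^2$ and
$\alpha$ random in this rectangle, with $Z,\phi,\alpha$ independent, and set
\begin{equation}\label{eq:qp}
X_j'=\sum_{r\in\cS}c_r\,e\big(r\cdot(\phi+j\alpha)\big).
\end{equation}
This is a real, symmetric, stationary sequence. Its spectral measure is
$\sum_{r\in\cS}\E|c_r|^2\,\mathcal L(r\cdot\alpha)$.

For $z\in\C^{\cS^+}$, put $\chi(z_r)=\sgn(|z_r|^2-\log2)$ and
\[
\rho(z)=\tfrac12\prod_{r\in\cS_1}(1+\chi(z_r))
+\tfrac12\prod_{r\in\cS_1}(1-\chi(z_r)).
\]
Let $\Gamma$ be the standard complex Gaussian measure on $\C^{\cS^+}$. Under
$\Gamma$, the $\chi(z_r)$ are independent random signs. So the conditional mean of
$\rho$ given any single coordinate equals $1$.

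By taking $q$ large, then $R$ large, and then $\beta$ small, we can arrange the
following.
\begin{enumerate}[label=(\alph*),nosep]
\item $\varrho(X',Z)<\eta$, whatever the law of $\alpha$ on the rectangle.
\item If $\alpha\sim\lambda$ then $X'$ has a bounded spectral density $f$ with
$\|f-1\|_1<\eta$.
\item If $z\sim\rho\dd\Gamma$ is independent of $(Z,\phi)$, then
$Y^*=2\re\sum_{r\in\cS^+}c_re(r\cdot\phi)z_r$ satisfies
$d(\mathcal L(Y^*),\Lambda)<\eta$.
\end{enumerate}

For (a), note that
$\Psi(\phi+j\alpha)=\sgn(\cos2\pi\phi_1)Z_{\lfloor q\phi_2\rfloor+j}$ for
$1\le j\le m$, outside an event of probability $O(m/q)$ that is independent of $Z$.
The sequence on the right has the same law as $Z$. The mean square error caused by
truncation to $\cS$ is $\sum_{r\notin\cS}\E|c_r|^2$, regardless of $\alpha$.

For (b), since $Z$ is white, the $r_2$th Fourier coefficient of
$x_2\mapsto Z_{\lfloor qx_2\rfloor}$ has mean square
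$q^{-1}\mathrm{sinc}^2(\pi r_2/q)$. These numbers sum to $1/q$ over each residue
class modulo $q$. Also, $r_1\alpha_1$ is uniform modulo $1/q$. So the spectral
density would equal $1$ if $R=\infty$ and $\beta=0$. Truncation changes it by
$\sum_{r\notin\cS}\E|c_r|^2$ in $L^1$. For fixed $R$, it is bounded and depends
continuously on $\beta\ge0$ in $L^1$.

For (c), the ergodic theorem gives $\sum_r|c_r|^2=q^{-1}\sum_{i=0}^{q-1}Z_i^2\to1$
as $q\to\infty$. The terms with $|r_1|=1$ account for the fraction $8/\pi^2$ of this
sum. By van der Corput's inequality and the ergodic theorem,
$\max_r|c_r|\le\sup_\theta|q^{-1}\sum_{i=0}^{q-1}Z_ie(i\theta)|\to0$. The measure
$\rho\dd\Gamma$ is an equal mixture of two product measures. Under each of them the
$z_r$ are rotationally invariant, with fourth moments at most $4$. The mean of
$|z_r|^2$ is $1\pm\log2$ for $r\in\cS_1$, with a common sign, and is $1$ otherwise.
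Lyapunov's theorem, applied conditionally on $(Z,\phi)$ and on that sign, gives (c).

\emph{Step 3: Adapting the frequencies to the modulator.}
Let $g_n(\theta)=n^{-1/2}\sum_{j\le n}\Xi_je(j\theta)$, and put
\[
z^n(\alpha)=\big(g_n(r\cdot\alpha)\big)_{r\in\cS^+},\qquad
\rho_n(\alpha)=\rho(z^n(\alpha)).
\]
Suppose that $\pm\theta_1,\ldots,\pm\theta_m$ are distinct in $\T$. The covariances
of the Gaussian variables $g_n(\theta_i)$ then converge to those of independent
standard complex normal variables, so their joint law converges in total variation.
Apply this fact to the frequencies given by two independent samples from $\lambda$.
We find that, for every bounded Borel function $F$,
\begin{equation}\label{eq:lln}
\int F(z^n(\alpha))\dd\lambda(\alpha)\to\int F\dd\Gamma
\quad\text{in }L^2(\P_\Xi).
\end{equation}

Next we show that, for each $r\in\cS$,
\begin{equation}\label{eq:marg}
\mathrm{E}_\lambda(\rho_n\mid r\cdot\alpha\bmod1)\to1
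\quad\text{in }L^2(\P_\Xi\otimes\lambda).
\end{equation}
Let $\alpha,\alpha'\sim\lambda$ have the same value of $r\cdot\alpha\bmod1$ and be
conditionally independent given that value. If $s\in\cS_1$ is not parallel to $r$,
then the law of $s\cdot\alpha'$ given $\alpha$ has no atoms, and the same holds with
$\alpha$ and $\alpha'$ interchanged. At most one $s\in\cS_1$ is parallel to $r$. So,
almost surely, the families $(\pm s\cdot\alpha)_{s\in\cS_1}$ and
$(\pm s\cdot\alpha')_{s\in\cS_1}$ share at most one pair $\pm\theta$. Since $\rho$
has conditional mean $1$ given any single coordinate, we obtain
$\E_\Xi\rho_n(\alpha)\rho_n(\alpha')\to1$ and $\E_\Xi\rho_n(\alpha)\to1$. Bounded
convergence proves \eqref{eq:marg}.

By \eqref{eq:lln}, $\int\rho_n\dd\lambda\to1$ in probability. When this integral is
positive, give $\alpha$ in \eqref{eq:qp} the law proportional to
$\rho_n\dd\lambda$, and let $f_n$ be the spectral density of the resulting process
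$X'$. By \eqref{eq:marg}, $\|f_n-f\|_2\to0$ in probability. The modulated sum of
$X'$ is
\[
Y_n'=2\re\sum_{r\in\cS^+}c_re(r\cdot\phi)g_n(r\cdot\alpha).
\]
By \eqref{eq:lln}, its law converges weakly, in probability, to that of $Y^*$.

We also have $\E_\Xi\int|g_n|^4\le3$. Further,
$\int|g_n|^2|f-1|\to\|f-1\|_1$ in probability, because the mean equals the limit and
the variance tends to $0$ by bounded convergence. Thus, with $\P_\Xi$-probability
tending to $1$,
\begin{equation}\label{eq:three}
d(\mathcal L(Y_n'),\Lambda)<2\eta,\qquad\int|f_n-1|<2\eta,\qquad
\int|g_n|^2|f_n-1|<2\eta .
\end{equation}

\emph{Step 4: Whitening.}
Apply to $X'$ the linear filter with transfer function $\min\{1,f_n^{-1/2}\}$, and
add an independent Gaussian process with spectral density $(1-f_n)_+$. The resulting
process $X$ has its law in $\mathcal W$, and $X-X'$ has spectral density at most
$|f_n-1|$. By \eqref{eq:three},
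\[
\E(X_0-X_0')^2<2\eta\quad\text{and}\quad\E(Y_n-Y_n')^2<2\eta .
\]
By (a) and \eqref{eq:three}, if $\eta$ is small enough then the law of $X$ lies in
$\mathcal U$ and $d(\mathcal L(Y_n),\Lambda)<\eps$. This proves \eqref{eq:dense}.
\qed

\section{Concluding remarks and open problems}\label{sec:end}

For ergodic data with uniformly integrable periodograms, the normal limit produced
by random modulation can be obtained from one sequence fixed in advance. This ceases
to be possible when the second moment of the periodogram is allowed to grow. Several
questions remain.

Our constructions are probabilistic, and we have no explicit universal sequence.
Theorem \ref{thm:iid} supplies sequences of signs, but the sequence in Theorem
\ref{thm:flat} is real-valued. It is open whether signs suffice under \ref{A2}. Such
signs would have to satisfy \eqref{eq:flat}, as the Rudin--Shapiro signs do.

Theorem \ref{thm:white} concerns almost every Gaussian modulator. We do not know
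whether some specially designed array is universal for all ergodic white noises.

Finally, we have considered only weak convergence on the line. It would be of
interest to find conditions under which a universal modulator also gives an
invariance principle, or the convergence of densities studied by \citet{BR}.

\addcontentsline{toc}{section}{References}
\begin{thebibliography}{99}

\bibitem[Bagyan(2015)]{Bagyan}
Bagyan, A.~(2015). \textsl{Central Limit Theorems for Randomly Modulated Sequences
of Random Vectors with Resampling and Applications to Statistics}. Doctoral
dissertation, Pennsylvania State University.

\bibitem[Bagyan and Richards(2025)]{BR}
Bagyan, A., and Richards, D.~(2025). Random linear modulation with spherically
symmetric modulators. Preprint, arXiv, October 2025.

\bibitem[Bj\"orklund(2026)]{Bjorklund}
Bj\"orklund, M.~(2026). Completely positive entropy and Fourier central limit
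theorems for stationary random measures. Preprint, arXiv:2608.22342.

\bibitem[Bobkov(2003)]{Bobkov}
Bobkov, S.~G.~(2003). Concentration of distributions of the weighted sums with
Bernoullian coefficients. In: \textsl{Geometric Aspects of Functional Analysis},
Lecture Notes in Mathematics, vol.~1807, pp.~27--36. Springer, Berlin.

\bibitem[Bourgain(1989)]{Bourgain}
Bourgain, J.~(1989). Pointwise ergodic theorems for arithmetic sets (with an
appendix by the author, H.~Furstenberg, Y.~Katznelson, and D.~S.~Ornstein).
\textit{Publ. Math. IH\'ES}, \textbf{69}, 5--45.

\bibitem[Bradley and Pruss(2009)]{BP}
Bradley, R.~C., and Pruss, A.~R.~(2009). A strictly stationary, $N$-tuplewise
independent counterexample to the central limit theorem. \textit{Stochastic
Process. Appl.}, \textbf{119}, 3300--3318.

\bibitem[Caffarelli(2000)]{Caffarelli}
Caffarelli, L.~A.~(2000). Monotonicity properties of optimal transportation and the
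FKG and related inequalities. \textit{Comm. Math. Phys.}, \textbf{214}, 547--563.

\bibitem[Davisson(1973)]{Davisson}
Davisson, L.~D.~(1973). Universal noiseless coding. \textit{IEEE Trans. Inform.
Theory}, \textbf{19}, 783--795.

\bibitem[Diaconis and Freedman(1984)]{DF}
Diaconis, P., and Freedman, D.~(1984). Asymptotics of graphical projection pursuit.
\textit{Ann. Statist.}, \textbf{12}, 793--815.

\bibitem[Duembgen and Del Conte-Zerial(2013)]{DZ}
Duembgen, L., and Del Conte-Zerial, P.~(2013). On low-dimensional projections of
high-dimensional distributions. \textit{IMS Collections}, \textbf{9}, 91--104.

\bibitem[Feder and Lapidoth(1998)]{FL}
Feder, M., and Lapidoth, A.~(1998). Universal decoding for channels with memory.
\textit{IEEE Trans. Inform. Theory}, \textbf{44}, 1726--1745.

\bibitem[Gluskin(1989)]{G89}
Gluskin, E.~D.~(1989). Extremal properties of orthogonal parallelepipeds and their
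applications to the geometry of Banach spaces. \textit{Math. USSR-Sb.},
\textbf{64}, 85--96.

\bibitem[Hannan(1973)]{Hannan}
Hannan, E.~J.~(1973). Central limit theorems for time series regression.
\textit{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, \textbf{26}, 157--170.

\bibitem[Herrndorf(1983)]{Herrndorf}
Herrndorf, N.~(1983). Stationary strongly mixing sequences not satisfying the
central limit theorem. \textit{Ann. Probab.}, \textbf{11}, 809--813.

\bibitem[Ledoux(2001)]{Ledoux}
Ledoux, M.~(2001). \textsl{The Concentration of Measure Phenomenon}. American
Mathematical Society, Providence, RI.

\bibitem[Papoulis(1983)]{Papoulis}
Papoulis, A.~(1983). Random modulation: A review. \textit{IEEE Trans. Acoustics,
Speech, Signal Proc.}, \textbf{31}, 96--105.

\bibitem[Peligrad and Utev(1997)]{PU}
Peligrad, M., and Utev, S.~(1997). Central limit theorem for linear processes.
\textit{Ann. Probab.}, \textbf{25}, 443--456.

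\bibitem[Peligrad and Wu(2010)]{PW}
Peligrad, M., and Wu, W.~B.~(2010). Central limit theorem for Fourier transforms of
stationary processes. \textit{Ann. Probab.}, \textbf{38}, 2009--2022.

\bibitem[Ryabko(1984)]{Ryabko}
Ryabko, B.~Ya.~(1984). Twice-universal coding. \textit{Problems Inform.
Transmission}, \textbf{20}, 173--177.

\bibitem[Salem and Zygmund(1954)]{SZ}
Salem, R., and Zygmund, A.~(1954). Some properties of trigonometric series whose
terms have random signs. \textit{Acta Math.}, \textbf{91}, 245--301.

\bibitem[\v{S}id\'ak(1967)]{Sidak}
\v{S}id\'ak, Z.~(1967). Rectangular confidence regions for the means of multivariate
normal distributions. \textit{J. Amer. Statist. Assoc.}, \textbf{62}, 626--633.

\bibitem[Sudakov(1978)]{Sudakov}
Sudakov, V.~N.~(1978). Typical distributions of linear functionals in
finite-dimensional spaces of high dimension. \textit{Soviet Math. Dokl.},
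\textbf{19}, 1578--1582.

\bibitem[Talagrand(1995)]{Talagrand}
Talagrand, M.~(1995). Concentration of measure and isoperimetric inequalities in
product spaces. \textit{Publ. Math. IH\'ES}, \textbf{81}, 73--205.

\bibitem[Voln\'y(1990)]{Volny}
Voln\'y, D.~(1990). On limit theorems and category for dynamical systems.
\textit{Yokohama Math. J.}, \textbf{38}, 29--35.

\bibitem[von Weizs\"acker(1997)]{vW}
von Weizs\"acker, H.~(1997). Sudakov's typical marginals, random linear functionals
and a conditional central limit theorem. \textit{Probab. Theory Related Fields},
\textbf{107}, 313--324.

\bibitem[Wiener and Wintner(1941)]{WW}
Wiener, N., and Wintner, A.~(1941). Harmonic analysis and ergodic theory.
\textit{Amer. J. Math.}, \textbf{63}, 415--426.

\end{thebibliography}
\end{document}
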